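\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,algorithmic,algorithm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\bk}{\bar\kappa}

\title{The Optimal Rate of Restarted Extrapolation for Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A restarted extrapolation scheme lets a stochastic algorithm run for some steps, computes a new point from the iterates, and starts the algorithm again from there. We determine how fast such schemes can converge. The model is a linear iteration with a symmetric matrix $0\preceq G\preceq(1-\kappa)\idm$, in arbitrarily high dimension, perturbed by unbiased noise of size $\tau$ times the current error. Our lower bounds cover every extrapolation rule, with unlimited memory and computation. For an average restart period $k\le1/\kappa$ and $\tau^2\le\kappa/2$, the best linear rate per step is $\min\{\kappa^2/\tau^2,\sqrt\kappa,\sqrt{\kappa\log(1/\tau)/k}\}$, up to constant factors if $\tau\le\kappa^{4/5}$ and up to $O(\sqrt{\log(1/\kappa)})$ otherwise. When $\kappa\to0$ and $\tau$ is smaller than every power of $\kappa$, we find the exact constant for each such period. The Chebyshev rate $2\sqrt\kappa$ then survives precisely up to the period $\log(1/\tau)/\log(3+2\sqrt2)$, and for much longer periods the optimal rate is $\sqrt{8\kappa\log(1/\tau)/(\pi k)}$.
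\end{abstract}

\maketitle

\section{Introduction}

Suppose that a stochastic algorithm minimizes a smooth, strongly convex function with minimizer $x^*\in\reals^d$, and that one of its steps maps the point $y$ to
\begin{equation}\label{eq:model}
g(y)=x^*+G(y-x^*)+\varepsilon,\qquad G=G^T,\quad 0\preceq G\preceq(1-\kappa)\idm,
\end{equation}
where $\varepsilon$ is a perturbation. Stochastic gradient descent with step $1/L$ on an $L$-smooth quadratic has this form, with $\kappa$ the inverse condition number. Without noise, the iteration gains a factor of about $e^{-\kappa}$ per step. Chebyshev's method gains about $e^{-2\sqrt\kappa}$, which is optimal \citep{GV61,Nem92}.

Extrapolation tries to close this gap using only the iterates. \citet{SAB17} applied Regularized Nonlinear Acceleration (RNA) \citep{SAB16}, a stabilized form of the method of \citet{And65}, to \eqref{eq:model}. They bounded its error in terms of a regularized Chebyshev problem and of the ratio $\tau$ between the noise and the error, and recovered the accelerated rate as $\tau\to0$ for a fixed number of iterates. Their finite-sum experiments restart the algorithm from the extrapolated point after every $k=10$ snapshots. This leaves open how much acceleration is possible at a given noise level, how often one must restart to get it, and whether a better rule would need fewer restarts.

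Later work gave further upper bounds. \citet{SOAB18} extrapolate at every step, with guarantees that become optimal as the perturbation vanishes. \citet{BTA20} obtain explicit rates by estimating a constrained Chebyshev problem. Catalyst \citep{LMH15} and Katyusha~X \citep{All18} apply momentum between calls to a stochastic solver, using more structure than \eqref{eq:model}. For noiseless gradient descent on smooth convex functions, post-processing is studied by \citet{LG24} and in \citep{TPE26}. For $s$-step Krylov methods \citep{CG89}, it is well known that the conditioning of the monomial basis \citep{Gau79} restricts the period. We know of no earlier lower bound that accounts for both noise and restarts and applies to every extrapolation rule.

This paper answers the three questions in the model \eqref{eq:model}, in high dimension, with noise of size $\tau\|y-x^*\|$. Consider $N$ steps split into $R$ runs of average length $k=N/R$. Theorem~\ref{thm:lower} shows that no rule beats the regularized Chebyshev problem of degree $N$ with regularization parameter roughly $(\tau^2/k)^R$. Thus $R$ runs can at best multiply the number of accurate digits by $R$. For unbiased noise with $\tau^2\le\kappa/2$ and $k\le1/\kappa$, Theorem~\ref{thm:order} deduces that the best possible error is $e^{-N\gamma}$, with $\gamma$ of order
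\[
\min\Big\{\frac{\kappa^2}{\tau^2},\ \sqrt\kappa,\ \sqrt{\frac{\kappa\log(1/\tau)}{k}}\Big\}.
\]
This is tight up to constants when $\tau\le\kappa^{4/5}$. For larger noise, our bounds can differ by a factor $O(\sqrt{\log(1/\kappa)})$.

When $\kappa\to0$, $k\le1/\kappa$ and $\log(1/\tau)/\log(1/\kappa)\to\infty$, Theorem~\ref{thm:sharp} gives the exact rate. Define
\begin{equation}\label{eq:h}
h(c)=\int_0^\pi\frac{c\,d\varphi}{1+\sqrt{1+c\cos\varphi}}\quad(0\le c\le1),\qquad h(1)=\log(3+2\sqrt2),
\end{equation}
and let $\Gamma$ be the inverse of $h$, extended by $\Gamma(u)=1$ for $u\ge h(1)$. The optimal rate is $(1+o(1))$ times
\begin{equation}\label{eq:rate}
\gamma=2\sqrt{\kappa\,\Gamma\big(\log(1/\tau)/k\big)}.
\end{equation}
It is attained, even under biased noise, by a linear scheme that stores three vectors.

Several tools are borrowed. Hiding a quadratic by a rotation goes back to \citet{NY83}, and \citet{Che23} use a random rotation to reduce adaptive algorithms to Krylov methods. Our outer loop is an inexact Chebyshev iteration, as in \citet{GO88}. Bounding polynomials with restricted coefficients by the maximum principle is in the spirit of \citet{BEK99}. The optimal weights rely on M\"untz polynomials \citep{New76,BEZ94} and on the constrained equilibrium measure of \citet{Rak96}.

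Section~2 defines restarted schemes, and Section~3 analyzes one of them. Section~4 proves the lower bounds. Section~5 matches the two sides, and the appendix contains two results from approximation theory.

\section{Restarted Extrapolation with Noisy Updates}

Throughout, $0<\kappa\le1/2$ and $\tau>0$. We write $w=1-\kappa$ and $\bk=\log(1/w)$. Then $\kappa\le\bk\le\kappa\log4$, so $w^{-k}\le4$ for $k\le1/\kappa$. The noise in \eqref{eq:model} satisfies
\begin{equation}\label{eq:noise}
\E\big[\|\varepsilon\|^2\,\big|\,\text{past}\big]\le\tau^2\|y-x^*\|^2 .
\end{equation}
It is \emph{unbiased} if its conditional mean is zero. We write $\|v\|_{L^2}=(\E\|v\|^2)^{1/2}$.

A \emph{scheme with $N$ steps and $R$ runs} evaluates $g$ at points $y_0=x_0,y_1,\dots,y_{N-1}$. After seeing $g(y_t)$, it either continues with $y_{t+1}=g(y_t)$ or restarts from any point of $\reals^d$. It restarts at most $R-1$ times, then outputs any point $y_N$. All its decisions, including when to restart, are measurable functions of the whole past and of a random seed, and they may use $\kappa,\tau,N,R$. The minimax error is
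\[
\mathcal E(N,R)=\inf_{\text{schemes}}\ \sup\ \frac{\|y_N-x^*\|_{L^2}}{\|x_0-x^*\|},
\]
where the supremum is over $d$, $G$, $x^*\neq x_0$ and unbiased noise satisfying \eqref{eq:noise}. Post-processing a single trajectory corresponds to $R=1$, and extrapolating at every step to $R=N$.

For a polynomial $p$, let $\|p\|$ and $\|p\|_1$ be the $\ell_2$ and $\ell_1$ norms of its coefficients. The regularized Chebyshev problem of \citet{SAB16} is
\[
S_\kappa(N,\alpha)=\min\Big\{\max_{x\in[0,w]}p(x)^2+\alpha\|p\|^2\ :\ \deg p\le N,\ p(1)=1\Big\}.
\]

Our upper bounds all come from Algorithm~\ref{algo}. A \emph{filter} with \emph{gain} $\theta>0$ is a polynomial $\psi(x)=\sum_{j=0}^k\psi_jx^j$ such that $|\psi|\le1$ on $[0,w]$ and $\psi(1)=\cosh\theta$.

\begin{algorithm}[H]
\caption{Restarted extrapolation with momentum across runs}\label{algo}
\begin{algorithmic}[1]
\REQUIRE A point $z_0=x_0$, a filter $\psi$ with gain $\theta$, and $t_r=\cosh(r\theta)$.
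\FOR{$r=0,\dots,R-1$}
\STATE Run $\tilde x_{j+1}=g(\tilde x_j)$ for $k$ steps from $\tilde x_0=z_r$, and form $s_r=\sum_{j=0}^k\psi_j\tilde x_j$.
\STATE Set $z_1=s_0/t_1$ if $r=0$, and $z_{r+1}=(2t_rs_r-t_{r-1}z_{r-1})/t_{r+1}$ otherwise.
\ENDFOR
\ENSURE $z_R$.
\end{algorithmic}
\end{algorithm}

Finally, differentiating \eqref{eq:h} gives $h'(c)=\frac12\int_0^\pi(1+c\cos\varphi)^{-1/2}d\varphi$. This increases with $c$, as one sees by pairing $\varphi$ with $\pi-\varphi$. Hence $\Gamma$ is concave and nondecreasing, $\Gamma(0)=0$, $\Gamma'(0)=2/\pi$, and
\begin{equation}\label{eq:Gamma}
\min\{1,u/h(1)\}\le\Gamma(u)\le\min\{1,2u/\pi\}.
\end{equation}

\section{Convergence of Restarted Extrapolation}

The error of Algorithm~\ref{algo} depends on two features of the filter: its gain and the size of its coefficients. Below, $T_r$ and $U_r$ are the Chebyshev polynomials of the first and second kind.

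\begin{proposition}[Stability]\label{prop:stab}
Let $\psi$ be a filter with gain $\theta$, and let $\delta=k\tau\|\psi\|_1$.
\begin{enumerate}
\item[(i)] If $\tau\le\kappa$, then for possibly biased noise
\[
\|z_R-x^*\|_{L^2}\le2e^{-R(\theta-\sqrt{2\delta})}\|x_0-x^*\|.
\]
If $\|\varepsilon\|\le\tau\|y-x^*\|$ holds surely, this bound also holds surely.
\item[(ii)] If the noise is unbiased, $\tau^2\le\kappa$ and $40\delta^2\le k\theta^3$, then
\[
\|z_R-x^*\|_{L^2}\le3e^{-R\theta/2}\|x_0-x^*\|.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The $L^2$ error does not increase within a run, because $w+\tau\le1$ in case (i) and $w^2+\tau^2\le1$ in case (ii). Let $\Psi=\psi(G)$ and $u_r=t_r(z_r-x^*)$, and let $\varepsilon_1,\dots,\varepsilon_k$ be the perturbations in run $r$. Unrolling \eqref{eq:model} gives
\[
t_r\big(s_r-\psi(1)x^*\big)=\Psi u_r+v_r,\qquad v_r=t_r\sum_{i=1}^k\Big(\sum_{j\ge i}\psi_jG^{j-i}\Big)\varepsilon_i .
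\]
Each matrix in parentheses has norm at most $\|\psi\|_1$. Since $t_{r+1}=2\psi(1)t_r-t_{r-1}$, we get $u_1=\Psi u_0+v_0$ and $u_{r+1}=2\Psi u_r-u_{r-1}+2v_r$. Therefore
\begin{equation}\label{eq:duhamel}
u_r=T_r(\Psi)u_0+U_{r-1}(\Psi)v_0+2\sum_{j=1}^{r-1}U_{r-1-j}(\Psi)v_j ,
\end{equation}
where $\|T_r(\Psi)\|\le1$ and $\|U_i(\Psi)\|\le i+1$. Normalize $\|u_0\|=1$ and put $a_r=\|u_r\|_{L^2}$.

In case (i), $\|v_j\|_{L^2}\le\delta a_j$, so $a_r\le1+\delta ra_0+2\delta\sum_{j=1}^{r-1}(r-j)a_j$. The sequence $T_r(1+\delta)$ satisfies this with equality, by \eqref{eq:duhamel} with $\Psi=1$ and $v_j=\delta u_j$. Thus $a_R\le T_R(1+\delta)\le e^{R\sqrt{2\delta}}$, and we divide by $t_R\ge e^{R\theta}/2$. Under a sure bound on the noise, the same argument applies to each trajectory.

In case (ii), the $v_j$ are martingale differences with $\|v_j\|_{L^2}^2\le\delta^2a_j^2/k$. Hence
\[
a_r^2\le1+\frac{4\delta^2}{k}\sum_{j<r}(r-j)^2a_j^2 .
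\]
We have $\sum_{i\ge1}i^2e^{-\theta i}\le5/\theta^3$, because $i^2e^{-\theta i/2}\le16/(e\theta)^2$ and $\sum_{i\ge1}e^{-\theta i/2}\le2/\theta$. Induction then gives $a_r^2\le2e^{\theta r}$, and we divide by $t_R$ again.
\end{proof}

We use two filters. The first combines equally spaced iterates. The second, which gives the exact constant, uses unequal spacing.

\begin{proposition}[Acceleration]\label{prop:acc}
Let $1\le k\le1/\kappa$.
\begin{enumerate}
\item[(i)] For $1\le n\le k$ and $q=\lfloor k/n\rfloor$, the filter $\psi(x)=T_n(2(x/w)^q-1)$ satisfies
\[
\theta\ge2n\sqrt{q\kappa}\ge\sqrt{2nk\kappa},\qquad\|\psi\|_1\le4(3+2\sqrt2)^n .
\]
\item[(ii)] For each $\eta\in(0,1/2)$ there is a constant $C_\eta\ge1$ such that, if $0<c<1$ and $ck\ge C_\eta$, some filter satisfies
\[
\theta\ge(1-\eta)\,2k\sqrt{c\kappa},\qquad\|\psi\|_1\le C_\eta\,k^{5/2}e^{kh(c)} .
\]
\end{enumerate}
\end{proposition}
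\begin{proof}
(i) The gain is $n\operatorname{arccosh}(2e^{q\bk}-1)=n\int_0^{q\bk}(1-e^{-y})^{-1/2}dy\ge2n\sqrt{q\kappa}$, and $nq\ge k/2$. The coefficients of $T_n(2x-1)$ alternate in sign, so $\|\psi\|_1\le w^{-k}T_n(3)$.

(ii) Take the integers $n_j$ of Proposition~\ref{prop:times}, with sum $\Sigma\ge ck^2/2-k$. The numbers $\ell_j=n_j/\Sigma$ sum to one and are at most $2/(ck-2)$. For $C_\eta$ large, Proposition~\ref{prop:muntz} with tolerance $\eta/2$ and $s=\Sigma\bk$ provides a function $f(u)=\sum_jf_je^{-\ell_ju}$. Put
\[
\psi(x)=f\big(\Sigma\log(w/x)\big)=\sum_jf_j\,(x/w)^{n_j}.
\]
Then $|\psi|\le1$ on $[0,w]$, and $\psi(1)=f(-\Sigma\bk)$. The gain is thus at least $(1-\eta/2)\sqrt{8\Sigma\kappa}$, which is at least $(1-\eta)2k\sqrt{c\kappa}$ for $C_\eta$ large.

By M\"untz's formula \citep[Section 4.2]{BE95}, the distance in $L^2(0,\infty)$ from $e^{-\ell_ju}$ to the span of the other exponentials is $(2\ell_j)^{-1/2}\prod_{i\ne j}|n_i-n_j|/(n_i+n_j)$. Proposition~\ref{prop:times} therefore gives $|f_j|\le\sqrt{2\ell_j}\,\|f\|_2\,4k^2e^{kh(c)}$. We conclude with $\sum_j\sqrt{\ell_j}\le\sqrt k$ and $w^{-k}\le4$.
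\end{proof}

\section{Lower Bounds when Extrapolating Stochastic Algorithms}

The hard instance has a large eigenspace of slow modes, which keeps a record of all past noise. Large extrapolation weights create a large error in that space. We will show that each restart can therefore enlarge the coefficients of the error polynomial, relative to the error, by a factor of about $\sqrt k/\tau$ at most.

Take $x_0=0$, fix $N$ and $R$, and set
\begin{equation}\label{eq:alpha}
\alpha=w^{2N}\Big(1+\frac{32N}{R\tau^2}\Big)^{-R}.
\end{equation}
In the definition of $S_\kappa(N,\alpha)$, write $\max_{[0,w]}p^2$ as the maximum of $\int p^2d\mu$ over probability measures on $[0,w]$, and apply the minimax theorem. Then replace the optimal measure by its Gauss quadrature with at most $N+1$ nodes. This gives points $\lambda_0,\dots,\lambda_N\in[0,w]$ and weights $\mu_j\ge0$ summing to one, such that
\begin{equation}\label{eq:dual}
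\sum_j\mu_jp(\lambda_j)^2+\alpha\|p\|^2\ge S_\kappa(N,\alpha)\qquad\text{whenever }\deg p\le N,\ p(1)=1 .
\end{equation}

Let $d\ge256(N+1)^2$. Split $\reals^d$ into orthogonal subspaces $\mathcal H_0,\dots,\mathcal H_N$ of dimension $M=128(N+1)$, and a remainder $\mathcal W$ of dimension at least $d/2$. Denote the projections by $P_j$ and $P_{\mathcal W}$. Let
\[
\xi,\quad\xi_0,\dots,\xi_{N-1},\quad\zeta_1,\dots,\zeta_N
\]
be independent $\mathcal N(0,\idm/d)$ vectors, and put
\[
G_0=wP_{\mathcal W}+\sum_j\lambda_jP_j,\qquad e_0=P_{\mathcal W}\xi+\sum_j\sqrt{\mu_jd/M}\,P_j\xi .
\]
The instance is $G=QG_0Q^T$ and $x^*=-Qe_0$, where $Q$ is a uniformly random orthogonal matrix independent of $\xi$. The noise at step $t$ is $\mathcal N(0,\sigma_t^2\idm/d)$ with $\sigma_t=\tau\|y_t-x^*\|$. We write
\[
e_t=Q^T(y_t-x^*),\qquad e_t^+=Q^T(g(y_t)-x^*),\qquad V_t=\operatorname{span}\{e_s-e_0,\ e_s^+-e_0:s\le t\}.
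\]

\begin{proposition}[Restart points]\label{prop:span}
Any scheme, run on this instance, can be coupled with the independent Gaussian vectors above so that, for all $t<N$,
\[
e_t^+=G_0e_t+\sigma_t\xi_t,\qquad e_{t+1}\in e_0+V_t+\reals\,\zeta_{t+1}.
\]
\end{proposition}
\begin{proof}
Generate the noise as $\sigma_tQ\xi_t$, which has the required law by isotropy. We reveal $Q$ gradually. Let $\mathcal F_t$ be generated by the seed, the Gaussian vectors drawn up to the evaluation of $g(y_t)$, the vectors $e_s,e_s^+$ for $s\le t$, and the restriction of $Q$ to $V_t$. We maintain the property that, given $\mathcal F_t$, the matrix $Q$ is uniform among orthogonal maps with this restriction.

Since $y_s=Q(e_s-e_0)$ and $g(y_s)=Q(e_s^+-e_0)$, everything the scheme has seen is $\mathcal F_t$-measurable, and so is $y_{t+1}$. Thus $Q^Ty_{t+1}=v+v'$, where $v\in V_t$ is measurable and $v'$ is conditionally uniform on a sphere of measurable radius in $V_t^\perp$. We may generate $v'$ by rescaling the projection on $V_t^\perp$ of a fresh vector $\zeta_{t+1}$. Then $e_{t+1}=e_0+v+v'$ has the stated form.

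Given $v'$, the matrix $Q$ is uniform among the maps that also send $v+v'$ to $y_{t+1}$. The vector $e_{t+1}^+$ is computed from $e_{t+1}$ and the fresh vector $\xi_{t+1}$, without further use of $Q$. Revealing $Q(e_{t+1}^+-e_0)$ therefore preserves the property. This last step also starts the induction, since $y_0=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le R\le N$ and $d\ge256(N+1)^2$, and let $\alpha$ be given by \eqref{eq:alpha}. For every scheme with $N$ steps and $R$ runs, there is an instance of \eqref{eq:model} with noise $\mathcal N(0,\tau^2\|y-x^*\|^2\idm/d)$ on which, with probability at least $0.99$,
\[
\frac{\|y_N-x^*\|^2}{\|x_0-x^*\|^2}\ \ge\ \frac1{36}\max\Big\{S_\kappa(N,\alpha),\ \Big(1+\frac{8\kappa^2}{\tau^2}\Big)^{-N}\Big\}.
\]
\end{theorem}
\begin{proof}
It suffices to prove this for the random instance, and then average.

\emph{A good event.} A $D\times n$ standard Gaussian matrix has all its singular values within $\sqrt n+u$ of $\sqrt D$, with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS01}. Each of our $N+2$ subspaces has dimension $D\ge64(2N+1)$, and we take $u=3\sqrt D/8$. Except with probability $2(N+2)e^{-9(N+1)}<0.01$, the projections of the $2N+1$ Gaussian vectors on each subspace form a matrix with singular values in $[\frac12\sqrt{D/d},\frac32\sqrt{D/d}]$. We work on this event, where $\|e_0\|^2\le9/2$.

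\emph{Representation of the errors.} Define
\[
\iota_s=e_s^+-we_s=(G_0-w\idm)e_s+\sigma_s\xi_s ,
\]
so that $P_{\mathcal W}\iota_s=\sigma_sP_{\mathcal W}\xi_s$. We claim that each $e_t$ can be written as
\begin{equation}\label{eq:rep}
e_t=a\,e_0+\sum_{s<t}a_s\iota_s+\sum_{1\le s\le t}b_s\zeta_s,\qquad a+\kappa\sum_{s<t}a_s=1,
\end{equation}
with coefficients depending on $t$. Indeed, the vectors of this form make up an affine space $\mathcal A_t$ that contains $e_0$ and grows with $t$. If $e_t\in\mathcal A_t$, then $e_t^+=we_t+\iota_t\in\mathcal A_{t+1}$ because $w+\kappa=1$. Proposition~\ref{prop:span} then gives $e_{t+1}\in\mathcal A_{t+1}$ by induction. When the scheme continues a run, we use the coefficients given by $e_{t+1}=we_t+\iota_t$.

From the coefficients of $e_t$, define
\[
p_t(x)=a+(x-w)\sum_{s<t}a_sp_s(x),\qquad\omega_t^2=a^2+\sum_{s<t}a_s^2\sigma_s^2+\sum_{1\le s\le t}b_s^2 .
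\]
By induction, $\deg p_t\le t$ and $p_t(1)=1$. Moreover, $e_t-p_t(G_0)e_0$ is a sum of polynomials in $G_0$ applied to the vectors $\xi_s$ and $\zeta_s$. The singular value bounds now give
\begin{equation}\label{eq:blocks}
\|P_je_t\|^2\ge\tfrac14\mu_jp_t(\lambda_j)^2,\qquad\|P_{\mathcal W}e_t\|^2\ge\tfrac18\omega_t^2,\qquad\sigma_t^2\ge\tfrac18\tau^2\omega_t^2 .
\end{equation}

\emph{The noise bound.} Let $Y_t=1+\kappa^2\sum_{s<t}\sigma_s^{-2}$. Cauchy--Schwarz applied to the constraint in \eqref{eq:rep} gives $1\le\omega_t^2Y_t$. By \eqref{eq:blocks} and induction, $\sigma_t>0$ and $Y_{t+1}\le Y_t(1+8\kappa^2/\tau^2)$. Hence
\[
\|e_N\|^2\ge\tfrac18(1+8\kappa^2/\tau^2)^{-N}.
\]

\emph{The restart bound.} Let $\beta_t=\|p_t\|/\omega_t$ and $Z_t=1+32\tau^{-2}\sum_{s<t}\beta_s^2$. Since $\|(x-w)p\|\le2\|p\|$, Cauchy--Schwarz and \eqref{eq:blocks} give, at every time,
\[
\|p_t\|^2\le\omega_t^2\Big(1+4\sum_{s<t}\frac{\|p_s\|^2}{\sigma_s^2}\Big)\le\omega_t^2Z_t,\qquad\text{so}\qquad\beta_t^2\le Z_t .
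\]
Inside a run, much more is true. There $p_{t+1}=xp_t$ and $\omega_{t+1}^2=w^2\omega_t^2+\sigma_t^2$, so $\beta_{t+1}\le\beta_t/w$. For a run of length $k_r$ that starts at time $t$, it follows that
\[
Z_{t+k_r}\le Z_t\,w^{-2k_r}\big(1+32k_r/\tau^2\big).
\]
Add empty runs if there are fewer than $R$, and multiply these inequalities. The lengths sum to $N$, so the arithmetic-geometric mean inequality gives $\beta_N^2\le Z_N\le1/\alpha$. By \eqref{eq:blocks} and \eqref{eq:dual},
\[
\|e_N\|^2\ge\tfrac14\sum_j\mu_jp_N(\lambda_j)^2+\tfrac18\alpha\|p_N\|^2\ge\tfrac18S_\kappa(N,\alpha).
\]
Dividing both bounds by $\|e_0\|^2\le9/2$ finishes the proof.
\end{proof}

The proof uses only $\sigma_t\ge\tau\|e_t\|$, so it also covers Gaussian noise of level $\max\{\sigma,\tau\|y-x^*\|\}$. This is ordinary additive noise for as long as the iterates stay within $\sigma/\tau$ of $x^*$. We next make the bound explicit.

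\begin{proposition}[Regularized Chebyshev problem]\label{prop:cheb}
Let $0<\alpha\le1$ and $c=\Gamma\big(\frac1{2N}\log\frac1{\alpha\kappa}\big)$. Then
\[
\sqrt{S_\kappa(N,\alpha)}\ge\exp\big(-N(\bk+2\sqrt{c\bk})\big).
\]
\end{proposition}
\begin{proof}
Let $p$ be optimal, with value $S$, and put $q(x)=p(wx)/\sqrt S$. Then $|q|\le1$ on $[0,1]$. On the unit circle, Cauchy--Schwarz gives $|q|\le\|p\|/\sqrt{S(1-w^2)}\le(\alpha\kappa)^{-1/2}$.

Suppose first that $c<1$, so this last bound equals $e^{Nh(c)}$. Consider the arc $\mathcal C=\{e^{i\varphi}:|\sin(\varphi/2)|\ge c\}$ and the domain $\Omega=\mathbb C\setminus([0,1]\cup\mathcal C)$. Define
\[
t(x)=\frac{\sqrt{(x-1)^2+4c^2x}}{x-1},\qquad F(x)=\sqrt{\frac{1+t(x)}2}.
\]
The first root is cut along $\mathcal C$, whose endpoints are its branch points, and is positive on $(-1,\infty)$. Since $t^2=1+4c^2x/(x-1)^2$, we have $t\in(-\infty,-1]$ only for $x\in[0,1)$. The principal root $F$ is therefore analytic on $\Omega$, with $F=1+O(1/x)$ at infinity.

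The boundary values of $F$ are imaginary on $(0,1)$. They are real on $\mathcal C$, where $t^2=1-c^2/\sin^2(\varphi/2)\in[0,1)$. So the form $\operatorname{Re}(F\,dx/x)$ vanishes along both sides of both slits. It is integrable at their endpoints, because $F=O(|x|^{1/2})$ at $0$ and $F=O(|x-1|^{-1/2})$ at $1$. Its periods thus vanish, and it equals $du$ for a function $u$ that is harmonic on $\Omega$, continuous on $\mathbb C$ and constant on each slit. We normalize $u=0$ on $[0,1]$, and note that $u=\log|x|+O(1)$ at infinity.

To find the value on $\mathcal C$, integrate from $0$ to $-1$ along $x=-e^{-y}$, and substitute $\cos\varphi=1/\cosh(y/2)$:
\[
u(-1)=\int_0^\infty\sqrt{\frac{1-\sqrt{1-c^2/\cosh^2(y/2)}}2}\,dy=\int_0^{\pi/2}\frac{\sqrt{1+c\cos\varphi}-\sqrt{1-c\cos\varphi}}{\cos\varphi}\,d\varphi=h(c).
\]
The function $\log|q|-Nu$ is subharmonic on $\Omega$, bounded above near infinity, and nonpositive on the slits. Hence it is nonpositive everywhere. When $c=1$, the same conclusion holds with no arc, taking $F=\sqrt{x/(x-1)}$.

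In both cases, for $y>0$,
\[
F(e^y)^2=\tfrac12\Big(1+\sqrt{1+c^2/\sinh^2(y/2)}\Big)\le1+c/y .
\]
Thus $u(1/w)=\int_0^{\bk}F(e^y)\,dy\le\bk+2\sqrt{c\bk}$. The claim follows from $q(1/w)=1/\sqrt S$.
\end{proof}

\begin{corollary}\label{cor:lower}
If $N=Rk$ with $1\le k\le1/\kappa$, and $\tau\le1$, then
\[
\mathcal E(N,R)\ge\frac17\exp\bigg(-N\min\bigg\{\frac{4\kappa^2}{\tau^2},\ \bk+2\sqrt{\bk\,\Gamma\Big(\frac1k\log\frac{23}{\kappa\tau}\Big)}\bigg\}\bigg).
\]
\end{corollary}
\begin{proof}
For $\alpha$ as in \eqref{eq:alpha},
\[
\frac1{2R}\log\frac1{\alpha\kappa}\le\log4+\frac12\log\frac{33}{\kappa\tau^2}+\frac12\log\frac1\kappa\le\log\frac{23}{\kappa\tau}.
\]
Now apply Theorem~\ref{thm:lower} and Proposition~\ref{prop:cheb}, using $0.99/36\ge1/49$.
\end{proof}

\section{Optimal Rates}

Our first result covers noise levels up to order $\sqrt\kappa$, beyond which the iteration \eqref{eq:model} itself may diverge.

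\begin{theorem}\label{thm:order}
Let $\tau^2\le\kappa/2$ and $N=Rk$, with integers $R\ge1$ and $1\le k\le1/\kappa$. Put
\[
\gamma(m)=\min\Big\{\frac{\kappa^2}{\tau^2},\sqrt\kappa,\sqrt{\frac{\kappa m}{k}}\Big\},\qquad m_+=\log\frac1\tau,\qquad m_-=\max\Big\{1,\log\frac{\kappa^{3/4}}{\tau}\Big\}.
\]
There are absolute constants $C_1,C_2>0$ such that
\[
\tfrac17e^{-C_1N\gamma(m_+)}\le\mathcal E(N,R)\le7e^{-C_2N\gamma(m_-)}.
\]
The ratio $\gamma(m_+)/\gamma(m_-)$ is at most $4$ if $\tau\le\kappa^{4/5}$, and is $O(\sqrt{\log(1/\kappa)})$ otherwise.
\end{theorem}
\begin{proof}
The lower bound follows from Corollary~\ref{cor:lower} and \eqref{eq:Gamma}. Indeed $\log(23/(\kappa\tau))=O(m_+)$ because $\tau^2\le\kappa/2$, and $\bk=O(\sqrt{\kappa/k})$ because $k\le1/\kappa$.

For the upper bound, use the filter of Proposition~\ref{prop:acc}(i), for which $\|\psi\|_1\le4\cdot6^n$. The condition of Proposition~\ref{prop:stab}(ii) holds when
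\begin{equation}\label{eq:cond}
230\cdot36^n\,\tau^2\le k^{1/2}\kappa^{3/2}.
\end{equation}
The relative error is then at most $3\exp(-N\sqrt{\kappa n/(2k)})$. Let $k_0=\lceil8280^2\tau^4/\kappa^3\rceil$, the least period for which \eqref{eq:cond} holds with $n=1$. There are three cases.

If $k\ge k_0$, take the largest $n\le k$ satisfying \eqref{eq:cond}. It is at least a constant times $\min\{k,m_-\}$, which gives the claim.

If $k<k_0\le1/\kappa$, use $\lfloor N/k_0\rfloor\le R$ runs of length $k_0$, with $n=1$. The relative error is at most $3e^{1/\sqrt2}\exp(-N\sqrt{\kappa/(2k_0)})$. Since $k_0\ge2$, we have $k_0=O(\tau^4/\kappa^3)$, so this rate is at least a constant times $\kappa^2/\tau^2$.

If $k_0>1/\kappa$, then $\kappa^2/\tau^2=O(\kappa)$. The iteration without extrapolation suffices, as its relative error is at most $(w^2+\tau^2)^{N/2}\le e^{-N\kappa/4}$.

Finally, $m_-\ge m_+/16$ if $\tau\le\kappa^{4/5}$, and $m_+\le\log(1/\kappa)$ otherwise.
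\end{proof}

In this range of parameters, reaching a relative error $\epsilon\le1/10$ thus requires
\[
N\cdot R\cdot\log\frac1\tau\ \gtrsim\ \frac1\kappa\log^2\frac1\epsilon .
\]
Post-processing one trajectory saves at most a factor of order $\log(1/\tau)$ on the $1/\kappa$ steps needed for a fixed accuracy. A rate of order $\sqrt\kappa$ requires both $\tau=O(\kappa^{3/4})$ and a restart every $O(\log(1/\tau))$ steps on average. For small noise, the two bounds match with the same constant.

\begin{theorem}\label{thm:sharp}
For each $\eta\in(0,1)$ there is $A\ge23$ with the following property. Let $\kappa\le1/A$, $\tau\le\kappa^A$ and $N=Rk$, with integers $R\ge1$ and $1\le k\le1/\kappa$. Then, with $\gamma$ as in \eqref{eq:rate},
\[
\tfrac17e^{-(1+\eta)N\gamma}\le\mathcal E(N,R)\le2e^{-(1-\eta)N\gamma}.
\]
The upper bound is achieved by Algorithm~\ref{algo} with a filter that does not depend on $R$, and it also holds for biased noise.
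\end{theorem}
\begin{proof}
Write $m=\log(1/\tau)\ge A\log(1/\kappa)$. Below, $o(1)$ refers to $A\to\infty$, uniformly in the other parameters.

We have $\log(23/(\kappa\tau))\le(1+2/A)m$. By concavity, the value of $\Gamma$ in Corollary~\ref{cor:lower} is at most $(1+2/A)\Gamma(m/k)$. Also $\bk=(1+o(1))\kappa$. Finally $\bk=o(\gamma)$, because \eqref{eq:Gamma} and $k\le1/\kappa$ give $\kappa/\Gamma(m/k)\le\max\{\kappa,h(1)/m\}$. This proves the lower bound.

For the upper bound, let $m'=\log(\kappa^4/\tau)$ and $c=\Gamma(m'/k)$. Concavity gives $c\ge(1-4/A)\Gamma(m/k)$.

If $c=1$, use Proposition~\ref{prop:acc}(i) with $n=k$. Then $\theta\ge2k\sqrt\kappa$ and $\delta\le4k\tau e^{kh(1)}\le4k\kappa^4$.

If $c<1$, then $kh(c)=m'$, and $ck\ge m'/h(1)\to\infty$ by \eqref{eq:Gamma}. Proposition~\ref{prop:acc}(ii) with tolerance $\eta/3$ gives
\[
\theta\ge(1-\eta/3)\,2k\sqrt{c\kappa}\ge\sqrt{k\kappa},\qquad\delta\le C_{\eta/3}\,k^{7/2}\kappa^4\le C_{\eta/3}\,\kappa^{1/2}\,k\kappa .
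\]

In both cases $\sqrt{2\delta}=o(\theta)$, so $\theta-\sqrt{2\delta}\ge(1-\eta)k\gamma$ for $A$ large. Proposition~\ref{prop:stab}(i) concludes.
\end{proof}

In this regime, the optimal rate is asymptotic to $2\sqrt\kappa$ exactly when $k\le(1+o(1))\log(1/\tau)/\log(3+2\sqrt2)$. This allows about $1.3$ steps between restarts per decimal digit of precision. When $k\gg\log(1/\tau)$, the identity $\Gamma'(0)=2/\pi$ gives $\gamma\sim\sqrt{8\kappa\log(1/\tau)/(\pi k)}$.

Algorithm~\ref{algo} uses $\kappa$, whereas RNA does not. Under a sure bound on the noise, this knowledge is not needed for the long-run rate.

\begin{corollary}
Take $\eta$ and $A$ as in Theorem~\ref{thm:sharp}, and let $\kappa_0=\min\{1/A,1/k\}$. Suppose that $\kappa\le\kappa_0$, that $\tau\le((1-\eta)\kappa)^A$, and that $\|\varepsilon\|\le\tau\|y-x^*\|$ surely. There is a scheme with period $k$, using only $\eta,\tau,k$, whose restart point $\hat z_N$ after $N$ steps satisfies
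\[
\limsup_{N\to\infty}\tfrac1N\log\|\hat z_N-x^*\|\le-(1-\eta)^{3/2}\gamma .
\]
\end{corollary}
\begin{proof}
Run the scheme of Theorem~\ref{thm:sharp} with the guess $\hat\kappa=\kappa_0$, and let $\hat\gamma$ be the corresponding rate \eqref{eq:rate}. The first residual $\rho_r=\|g(z_r)-z_r\|$ of run $r$ lies between $\frac\kappa2\|z_r-x^*\|$ and $2\|z_r-x^*\|$. After each run, test whether
\[
\rho_r\le(8/\hat\kappa)\,e^{-(1-\eta)rk\hat\gamma}\rho_0 .
\]
If the test fails, multiply $\hat\kappa$ by $1-\eta$ and start over from $x_0$. The sure version of Proposition~\ref{prop:stab}(i) shows that it cannot fail once $\hat\kappa\le\kappa$. So the guess eventually stays at some value $\hat\kappa\ge(1-\eta)\kappa$, for which $\hat\gamma\ge\sqrt{1-\eta}\,\gamma$ and every test succeeds.
\end{proof}

The lower bounds use isotropic Gaussian noise and a dimension of order $N^2$. They describe what can be guaranteed from \eqref{eq:model} and \eqref{eq:noise} alone. A particular algorithm such as SVRG has structured noise, which a scheme may be able to exploit. We also leave open the logarithmic gap in Theorem~\ref{thm:order} for $\tau>\kappa^{4/5}$, and the exact constant when $\tau$ is a fixed power of $\kappa$.

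\section{Appendix}

\subsection{Choice of the iterates}

\begin{proposition}\label{prop:times}
Let $0<c<1$ and $ck>2$. There are distinct integers $n_j\in\{1,\dots,k\}$ such that
\[
\sum_jn_j\ge\frac{ck^2}2-k,\qquad\max_j\prod_{i\ne j}\frac{n_i+n_j}{|n_i-n_j|}\le4k^2e^{kh(c)}.
\]
\end{proposition}
\begin{proof}
Let $L(z,t)=\log\frac{z+t}{|z-t|}$ for $z,t\ge0$. We first build a density, then round it.

For $0<c'<1$, choose $0<a<b$ with $a^2+b^2=1$ and $2ab=c'$. On $(a,b)$, define
\[
\nu_{c'}(t)=\frac1{\pi\sqrt{(t^2-a^2)(b^2-t^2)}}=\frac1{\pi\sqrt{t^2(1-t^2)-c'^2/4}},
\]
and let $\nu_{c'}=0$ elsewhere. In the variable $t^2$, the measure $2t\,\nu_{c'}(t)dt$ is the arcsine law on $[a^2,b^2]$. The potential $\int L(z,t)\nu_{c'}(t)dt$ is continuous and vanishes at $z=0$. Its derivative is the principal value of $\int2t\,\nu_{c'}(t)/(t^2-z^2)\,dt$. By the Hilbert transform of the arcsine law, this equals $((a^2-z^2)(b^2-z^2))^{-1/2}$ on $(0,a)$, vanishes on $(a,b)$, and is negative for $z>b$. The maximum of the potential is therefore
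\[
\int_0^{\pi/2}\frac{d\varphi}{\sqrt{b^2-a^2\sin^2\varphi}}=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{(b+a)^2\cos^2\varphi+(b-a)^2\sin^2\varphi}}=h'(c').
\]
The first equality is Gauss's arithmetic-geometric mean identity, and the second uses $(b\pm a)^2=1\pm c'$. Now put
\[
\nu(t)=\int_0^c\nu_{c'}(t)\,dc'=\frac2\pi\arcsin\min\Big\{1,\frac{c}{2t\sqrt{1-t^2}}\Big\},\qquad0<t<1 .
\]
Then $0\le\nu\le1$, $\int_0^1t\,\nu(t)dt=c/2$, and $\int_0^1L(z,t)\nu(t)dt\le h(c)$ for all $z\ge0$.

Let $H(t)=\int_0^t\nu(u/k)du$ on $[0,k]$. Select the integers $n\in\{1,\dots,k\}$ for which $\lfloor H(n)\rfloor>\lfloor H(n-1)\rfloor$. As $H$ is $1$-Lipschitz, exactly $\lfloor H(n)\rfloor$ of them are at most $n$. Their sum is
\[
\sum_{n=0}^{k-1}\big(\lfloor H(k)\rfloor-\lfloor H(n)\rfloor\big)\ge\int_0^k\big(H(k)-H(t)\big)dt-k=\frac{ck^2}2-k .
\]
Also, any interval $J\subset[0,k]$ contains at most $\int_JdH+2$ selected integers. The superlevel sets of $L(n_j,\cdot)$ are intervals, and $L(n_j,n_i)\le\log(2k)$ for $i\neq j$. Integrating over the levels from $0$ to $\log(2k)$ gives
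\[
\sum_{i\ne j}L(n_j,n_i)\le\int_0^kL(n_j,t)\,dH(t)+2\log(2k)\le kh(c)+2\log(2k).\qedhere
\]
\end{proof}

\subsection{Growth of bounded exponential sums}

Here $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$, and $\hat f$ is the Laplace transform of $f$. We use the fact that the Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane.

\begin{proposition}\label{prop:muntz}
For each $\eta\in(0,1)$ there are constants $\ell_*,C>0$ with the following property. Let the distinct numbers $\ell_j\in(0,\ell_*]$ sum to one, and let $V$ be the real span of the functions $e^{-\ell_ju}$. For every $s>0$, some $f\in V$ satisfies
\[
\sup_{u\ge0}|f(u)|\le1,\qquad\|f\|_2\le C,\qquad f(-s)\ge\cosh\big((1-\eta)\sqrt{8s}\big).
\]
\end{proposition}
\begin{proof}
\emph{A Markov inequality.} The operator $D=-d/du$ on $V$ has eigenvalues $\ell_j$, and $\langle(D+D^*)f,f\rangle=f(0)^2$. So $D+D^*$ is positive semidefinite with trace $2$, and
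\[
\|D\|^2\le\operatorname{Tr}(DD^*)=\operatorname{Tr}\big(D(D+D^*)\big)-\sum_j\ell_j^2\le2\|D\| .
\]
Hence $\|D\|\le2$. Since $f(u)^2\le2\|f\|_2\|f'\|_2$, every $f\in V$ satisfies
\begin{equation}\label{eq:markov}
\|f^{(i)}\|_2\le2^i\|f\|_2,\qquad\sup_{u\ge0}|f^{(i)}(u)|\le2^{i+1}\|f\|_2 .
\end{equation}
We also need the Blaschke product
\[
B(z)=\prod_j\frac{z-\ell_j}{z+\ell_j}=\exp\Big(-2\sum_j\operatorname{artanh}(\ell_j/z)\Big),
\]
where the second expression holds for $|z|>\max_j\ell_j$.

\emph{Large $s$.} Define $K\in V$ by $\hat K=1-B$. Since $\hat K(\ell_j)=1$, we have $\langle K,f\rangle=f(0)$ on $V$. In particular $\|K\|_2^2=K(0)=2$, so $|K|\le\sqrt8$ on $[0,\infty)$ by \eqref{eq:markov}. Expanding at infinity,
\[
B(-z)-1=\sum_{i\ge0}(-1)^iK^{(i)}(0)\,z^{-i-1}.
\]
The series of $\operatorname{artanh}$ has nonnegative coefficients, so those of $B(-z)$ dominate those of $e^{2/z}$. Therefore
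\[
K(-s)\ge\sum_{i\ge0}\frac{2^{i+1}s^i}{i!\,(i+1)!}=e^{(1+o(1))\sqrt{8s}}\qquad\text{as }s\to\infty .
\]
So $f=K/\sqrt8$ works for all $s\ge s_1$, where $s_1$ depends only on $\eta$.

\emph{Bounded $s$.} Fix a smooth probability density $\chi$ supported in $[(1-\eta/2)\sqrt8,\sqrt8]$, and let
\[
f_*(u)=\int\cos(y\sqrt u)\,\chi(y)\,dy .
\]
This function is entire, and it decays rapidly as $u\to+\infty$, together with its derivatives. We have $f_*(0)=1$, $f_*'(0)<0$, and $|f_*|<1$ on $(0,\infty)$. We show that $f_*$ is close to $V$.

Integrate by parts in $y$ and use the classical formula
\[
\frac{\sin(y\sqrt u)}{\sqrt u}=\int_0^y\frac{J_0(r\sqrt u)\,r\,dr}{\sqrt{y^2-r^2}} .
\]
With $a=r^2/4$, this gives $f_*(u)=\int_0^2J_0(2\sqrt{au})\rho(a)\,da$ for a bounded function $\rho$ supported in $[0,2]$. The Laplace transform of $J_0(2\sqrt{au})$ is $e^{-a/z}/z$, so $\hat f_*(z)=z^{-1}\hat\rho(1/z)$. The map $F(z)\mapsto z^{-1}F(1/z)$ is unitary on $H^2$, and $\hat\rho$ is orthogonal to $e^{-2z}H^2$ because of its support. Thus $\hat f_*$ is orthogonal to $\Theta H^2$, where $\Theta(z)=e^{-2/z}$.

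Consider any sequence of families $(\ell_j)$ with $\max_j\ell_j\to0$. Then $B\to\Theta$ pointwise on the imaginary axis minus the origin, where both have modulus one. The orthogonal complement of $V$ corresponds to $BH^2$. Writing $P_+$ for the projection on $H^2$, dominated convergence gives
\[
\operatorname{dist}(f_*,V)=\|P_+(\bar B\hat f_*)\|=\|P_+((\bar B-\bar\Theta)\hat f_*)\|\to0 .
\]

Let $f$ be the projection of $f_*$ on $V$. By \eqref{eq:markov}, each derivative of $f-f_*$ is bounded in $L^2$ along the sequence. The half-line inequality $\|v'\|_2^2\le2\|v\|_2\|v''\|_2$ \citep[Theorem 259]{HLP52} shows inductively that each derivative tends to zero in $L^2$, hence uniformly on $[0,\infty)$. Using \eqref{eq:markov} to dominate the Taylor series at $0$, we also get $f'\to f_*'$ uniformly on $[-s_1,0]$. Replacing $f$ by $f/f(0)$ preserves these limits and keeps $\|f\|_2$ bounded.

Choose $u_0>0$ such that $f_*>0$ and $f_*'<0$ on $[0,u_0]$. Far enough along the sequence, $f$ is positive and decreases from $1$ on this interval. It also satisfies $|f|\le1$ on $[u_0,\infty)$, because $\sup_{u\ge u_0}|f_*(u)|<1$. Finally, uniformly in $0<s\le s_1$,
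\[
f(-s)\ge f_*(-s)-o(1)s\ge\cosh\big((1-\eta/2)\sqrt{8s}\big)-o(1)s .
\]
This is eventually at least $\cosh((1-\eta)\sqrt{8s})$, since the two hyperbolic cosines differ by at least $4((1-\eta/2)^2-(1-\eta)^2)s$. As the sequence was arbitrary, suitable constants $\ell_*$ and $C$ exist.
\end{proof}

\end{document}
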